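# A MAXIMAL CALCULUS OF SECOND-ORDER EPI-DERIVATIVES FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order epi-derivatives of fully amenable functions can be carried through sums and compositions, but full amenability is lost under partial minimization and conjugation. This paper studies how far a calculus including these operations can reach for closed, proper, convex functions in finite dimensions. Consider the classes of twice epi-differentiable convex functions that contain the $\mathcal C^2$ convex functions of one variable and their conjugates, and are preserved by addition, affine substitution and partial minimization under the usual relative interior conditions. One of these classes is shown to contain all the others. Its members, called "compliant," are described intrinsically. The class is closed under conjugation, and every operation obeys an exact rule in it, without second-order sufficiency or uniqueness of solutions or multipliers. It contains every convex function that is fully amenable through mappings with Lipschitz second derivatives. It omits some $\mathcal C^2$ convex functions of two variables and the indicators of all nonpolyhedral cones.

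**Keywords.** Epi-derivatives, second-order calculus, conjugate functions, partial minimization, amenable functions, parabolic regularity, sensitivity analysis.

## 1. Introduction.

Convex models in optimization are assembled by a few operations. Costs and constraints are added, linear expressions are substituted, and variables are eliminated by minimization. Subgradients can be followed through any succession of such steps. Our concern is with the functions for which the same is true of second derivatives.

Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be closed (lower semicontinuous), proper and convex. For $v\in\partial f(x)$, define the remainder
$$D_{x,v}f(z)=f(x+z)-f(x)-\langle v,z\rangle .$$
Following Rockafellar [1], $f$ is *twice epi-differentiable* at $(x,v)$ if the functions $\xi\mapsto D_{x,v}f(t\xi)/\frac12t^2$ epi-converge as $t\searrow0$ to a proper function $f''_{x,v}$. When no pair is named, the property is required at all pairs in $\operatorname{gph}\partial f$. It is equivalent to proto-differentiability of $\partial f$ [2], which accounts for its role in sensitivity analysis.

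The operations to be studied, with their standard qualifications [3, Section 16], are
$$f_1+f_2,\quad\text{when }\operatorname{ri}\operatorname{dom}f_1\cap\operatorname{ri}\operatorname{dom}f_2\ne\emptyset,\tag{1.1}$$
$$x\mapsto g(Ax+a),\quad\text{when }(\operatorname{rge}A+a)\cap\operatorname{ri}\operatorname{dom}g\neq\emptyset,\tag{1.2}$$
$$(Af)(u)=\inf\{f(x)\mid Ax=u\},\quad\text{when }\operatorname{rge}A^*\cap\operatorname{ri}\operatorname{dom}f^*\neq\emptyset.\tag{1.3}$$
Here $A$ is linear, $A^*$ is its transpose, and $f^*$ is the conjugate of $f$. Operation (1.3) covers optimal value functions and infimal convolutions.

Poliquin and Rockafellar [4] obtained exact second-order rules for sums and compositions of *fully amenable* functions. These are locally of the form $g\circ F$, with $g$ convex and piecewise linear-quadratic, $F$ of class $\mathcal C^2$, and a constraint qualification. More general outer functions were treated by Cominetti [5] and Ioffe [6]. Later developments rest on the second-order regularity of Bonnans, Cominetti and Shapiro [7] and on parabolic regularity, cf. Mohammadi, Mordukhovich and Sarabi [8] and Mohammadi and Sarabi [9].

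Minimization is harder, because a perturbation of size $t$ may move the minimizers by much more than $t$, beyond the region that an epi-derivative describes. The usual remedy is a second-order sufficiency or growth condition, as in Bonnans and Shapiro [10, Chapter 4]. Hiriart-Urruty and Seeger [11] gave calculus rules for another kind of second derivative of convex functions. Without any growth condition, Kiselman [12] found that the shadow of a convex body in $\mathbb R^3$ has a twice differentiable boundary if the boundary of the body has Lipschitz second derivatives. In [13] he introduced regularity classes, typically between $\mathcal C^1$ and $\mathcal C^2$, adapted to the operations of convexity.

Call a class of closed, proper, convex functions on the spaces $\mathbb R^n$ *admissible* if

- its members are twice epi-differentiable,
- it is preserved by (1.1), (1.2) and (1.3), and
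- it contains the $\mathcal C^2$ convex functions $\mathbb R\to\mathbb R$ and their conjugates.

No differentiation formula is presupposed. Nor is it apparent that functions from two different admissible classes can safely be combined. We introduce a local property, compliance, and prove the following.

**Closure:** The compliant functions form an admissible class, which is also closed under conjugation. In this class the second-order epi-derivatives of (1.1) and (1.2) are given exactly by a maximum over multipliers, and those of (1.3) by a minimum over optimal solutions.

**Maximality:** Every admissible class consists of compliant functions.

Thus the mere existence of the derivatives throughout an admissible class forces the formulas of [4], their duals, and a chain rule for nonconvex composites. The class is broad. It includes all twice epi-differentiable convex functions of one variable, all convex functions that are fully amenable through mappings with Lipschitz second derivatives, and whatever the operations build from these.

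The last requirement in admissibility matters. The semialgebraic convex functions meet the first two (for twice epi-differentiability see Ouyang and Milzarek [14, Proposition 3.3]), but they are not all compliant, and the minimization rule fails for some of them.

## 2. Compliant Functions

Unless the contrary is indicated, $f$, $f_i$ and $g$ are closed, proper and convex. When a pair $(x,v)\in\operatorname{gph}\partial f$ is understood, we write
$$D=D_{x,v}f,\qquad q=\tfrac12f''_{x,v}.$$
The function $q$ is closed, convex, nonnegative and positively homogeneous of degree two, with $q(0)=0$. One has $D_{v,x}f^*=D^*$. By [2] (also Rockafellar and Wets [15, Theorem 13.21]), $f$ is twice epi-differentiable at $(x,v)$ if and only if $f^*$ is so at $(v,x)$, and then
$$\tfrac12(f^*)''_{v,x}=q^*.\tag{2.1}$$
The notation $Aq$ refers to the infimum in (1.3), whether or not the qualification holds. No closure is taken. Infimal convolution is denoted by $\square$.

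**Definition 2.1.** *The function $f$ is* projectable *at $(x,v)$ if it is twice epi-differentiable there and, for every linear $A:\mathbb R^n\to\mathbb R^d$,*
$$z_k\to0,\quad t_k\searrow0,\quad Az_k/t_k\to\omega\quad\Longrightarrow\quad\liminf_k D(z_k)/t_k^2\ \ge\ (Aq)(\omega).\tag{2.2}$$

For $A=I$ this is half of the definition of epi-convergence. In general it allows the component of $z_k$ in $\ker A$ to tend to zero arbitrarily slowly.

**Definition 2.2.** *The function $f$ is* compliant *at $(x,v)$ if $f$ is projectable at $(x,v)$ and $f^*$ is projectable at $(v,x)$. It is* compliant *if this holds at all pairs in $\operatorname{gph}\partial f$.*

Both properties depend only on $D$. They are therefore unaffected by translations and by the addition of affine functions.

**Example 2.3.** *A function of one variable is compliant at every pair where it is twice epi-differentiable.*

Here $A$ is injective or zero. In the first case $z_k/t_k$ converges, and in the second the right side of (2.2) vanishes. The same applies to $f^*$.

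**Example 2.4.** *Let $f$ be twice epi-differentiable at $(x,v)$. If $q(\xi)>0$ for all $\xi\ne0$, then $f$ is projectable there. If $q$ is also finite everywhere, $f$ is compliant there.*

Indeed, $D(z)\ge\kappa|z|^2$ near $0$ for some $\kappa>0$, so a bound on $D(z_k)/t_k^2$ gives a bound on $z_k/t_k$. Finiteness of $q$ makes $q^*$ positive away from $0$.

This example is the setting of second-order sufficiency. To go beyond it, we split projectability into two parts.

**Proposition 2.5.** *Let $f$ be twice epi-differentiable at $(x,v)$. It is projectable there if and only if both of the following hold:*

(a) *for every $\eta\in\mathbb R^n$,* $\displaystyle\limsup_{t\searrow0,\ z\to0}\ \big[t\langle\eta,z\rangle-D(z)\big]/t^2\le q^*(\eta)$;

(b) *$q$ has closed images, meaning that $Aq$ is lower semicontinuous for every linear $A$.*

**Proof.** Assume (a) and (b), and take sequences as in (2.2). Condition (a) with $\eta=A^*y$ gives
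$$\liminf_k D(z_k)/t_k^2\ge\langle y,\omega\rangle-q^*(A^*y).$$
The supremum over $y$ on the right is $(Aq)^{**}(\omega)$, which equals $(Aq)(\omega)$ by (b).

Now assume projectability. Suppose $A\xi_k\to\omega$ and $q(\xi_k)\le c$. Epi-convergence provides $t_k<1/k$ and $\xi_k'$ with
$$|\xi_k'-\xi_k|\le1/k,\qquad t_k|\xi_k'|\le1/k,\qquad D(t_k\xi'_k)\le(c+1/k)t_k^2.$$
Then (2.2) yields $(Aq)(\omega)\le c$. This proves (b).

If (a) failed, we would have $c>q^*(\eta)\ge0$, $z_k\to0$ and $t_k\searrow0$ such that, with $s_k=\langle\eta,z_k\rangle$,
$$0\le D(z_k)\le t_ks_k-ct_k^2\le s_k^2/(4c).$$
In particular $s_k>0$. Apply (2.2) with $A=\langle\eta,\cdot\rangle$ and with $s_k$ in place of $t_k$. It gives $(Aq)(1)\le1/(4c)$, whence $q^*(\eta)\ge\sup_{s>0}\{s-s^2/(4c)\}=c$. This is a contradiction. $\square$

Condition (a) is a dual relative of parabolic regularity [15, Definition 13.65], as the next observation shows.

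**Lemma 2.6.** *Let $f$ be twice epi-differentiable at $(x,v)$. Suppose that for each $\xi\in\operatorname{dom}q$ there are points $z_t=t\xi+O(t^2)$ with $D(z_t)\le t^2q(\xi)+o(t^2)$. Then $f^*$ satisfies* (a) *at $(v,x)$.*

**Proof.** We have $t\langle\xi,w\rangle-D^*(w)\le\langle t\xi-z_t,w\rangle+D(z_t)\le t^2\big[q(\xi)+O(|w|)+o(1)\big]$. $\square$

Write $(f_1\oplus f_2)(x_1,x_2)=f_1(x_1)+f_2(x_2)$. The behavior of (b) under this operation needs an argument, since $A$ may mix the two variables. The induction below adapts an idea from the theory of convex sets without asymptotes, cf. Klee [16].

**Proposition 2.7.** *If two nonnegative, proper, convex functions $q_1,q_2$ have closed images, so does $q_1\oplus q_2$. If $f_i$ is compliant at $(x_i,v_i)$ for $i=1,2$, then $f_1\oplus f_2$ is compliant at the combined pair, with second-order epi-derivative $(f_1)''_{x_1,v_1}\oplus(f_2)''_{x_2,v_2}$.*

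**Proof.** A linear image of $q_1\oplus q_2$ has the form $h_1\square h_2$, where each $h_i=A_iq_i$ is a nonnegative, proper, convex function on $\mathbb R^d$ with closed images. For all such pairs $h_1,h_2$ we show by induction on $d$ that
$$a_k+b_k\to\omega,\quad h_1(a_k)+h_2(b_k)\le c\quad\Longrightarrow\quad(h_1\square h_2)(\omega)\le c.$$
This follows from lower semicontinuity if $a_k$ has a bounded subsequence, in particular if $d=0$.

Otherwise we may suppose that $|a_k|\to\infty$, $a_k/|a_k|\to e$ and $b_k/|a_k|\to-e$. Being closed and convex, $h_1$ is then nonincreasing in the direction $e$, and $h_2$ in the direction $-e$. Let $P$ be the orthogonal projection onto $e^\perp$. The induction hypothesis for $Ph_1$ and $Ph_2$ furnishes, for any $\varepsilon>0$, points $a,b$ and a scalar $s$ with
$$h_1(a)+h_2(b)\le c+\varepsilon,\qquad\omega=a+b+se.$$
Add $se$ to $a$ if $s\ge0$, and to $b$ if $s<0$. The cost does not increase, and the induction is complete.

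For the second assertion, note that remainders, their epi-limits, conjugates and the expression in (a) all separate. Proposition 2.5 then applies to both $f_1\oplus f_2$ and $f_1^*\oplus f_2^*$. $\square$

**Example 2.8.** *The indicator $\delta_K$ of a nonpolyhedral closed convex cone is not compliant at $(0,0)$.*

Here $q=\delta_K$. A closed convex cone whose linear images are all closed is polyhedral, by a theorem of Mirkil [17].

**Example 2.9.** *The indicator of the cone of positive semidefinite $n\times n$ matrices is compliant at a pair $(X,V)$ in its subgradient graph if and only if $\operatorname{rank}X+\operatorname{rank}V\ge n-1$.*

Diagonalize $X$ and $V$ together. Let $\alpha$ and $\gamma$ index their respective nonzero eigenvalues, and let $\beta$ contain the remaining indices. It is known [9, Section 3] that $q$ exists and equals $\sum_{i\in\alpha,j\in\gamma}|V_{jj}|\xi_{ij}^2/X_{ii}$ on the cone where $\xi_{\beta\beta}\succeq0$, $\xi_{\beta\gamma}=0$, $\xi_{\gamma\gamma}=0$, and $\infty$ elsewhere. An $O(t^2)$ correction of the Schur complement in $X+t\xi$ supplies the points required in Lemma 2.6. The same holds for the polar cone, so (a) is valid on both sides. If $|\beta|\le1$, then $q$ and $q^*$ are separable, and Proposition 2.7 gives (b). If $|\beta|\ge2$, one image of $q$ is the indicator of a nonpolyhedral cone, and (b) fails.

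## 3. Calculus Rules

The rules are stated at individual pairs, so they also serve for functions like the one in Example 2.9. We begin with minimization and reach the other operations through duality.

We shall use Fan's minimax theorem [18] in the following form. For a real-valued convex-concave function on a product of convex sets, "inf" and "sup" commute if one of the sets is compact and the function is continuous in the corresponding variable.

**Theorem 3.1** (minimization rule). *Let $p=Af$ with the qualification in* (1.3). *Let $y\in\partial p(u)$ and $S=\{x\mid Ax=u,\ f(x)=p(u)\}$. If $f$ is projectable at $(x,A^*y)$ for every $x\in S$, then $p$ is projectable at $(u,y)$, and*
$$p''_{u,y}(\omega)=\min_{x\in S}\ \inf_{A\xi=\omega}f''_{x,A^*y}(\xi).\tag{3.1}$$

**Proof.** By [3, Theorem 16.3], $p$ is closed and proper, and the infimum defining it is attained when finite. Let $M$ be the subspace of vectors in $\ker A$ that are orthogonal to $\operatorname{dom}f^*$. Translation by $M$ leaves $f$ unchanged. We claim that
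$$\text{if }x_k\in M^\perp,\ Ax_k\text{ is bounded and }f(x_k)\text{ is bounded above, then }x_k\text{ is bounded.}\tag{3.2}$$
If not, there is a subsequence with $|x_k|\to\infty$ and $x_k/|x_k|\to d\in M^\perp\cap\ker A$. Fenchel's inequality gives $\langle d,\cdot\rangle\le0$ on $\operatorname{dom}f^*$. This linear function vanishes on $\operatorname{rge}A^*$, hence at a relative interior point of $\operatorname{dom}f^*$, hence on all of $\operatorname{dom}f^*$. Thus $d\in M$, which is impossible.

For $x\in S$ we have $A^*y\in\partial f(x)$. Write $D_x$ and $q_x$ for the functions associated with this pair. Since $D_{u,y}p(Az)\le D_x(z)$, the upper epi-limit of $t^{-2}D_{u,y}p(t\,\cdot)$ is at most $\bar q:=\inf_{x\in S}Aq_x$.

Next let $B$ be linear, and suppose that
$$w_k\to0,\qquad t_k\searrow0,\qquad Bw_k/t_k\to\omega,\qquad D_{u,y}p(w_k)/t_k^2\to c<\infty.$$
Choose $x_k\in M^\perp$ with $Ax_k=u+w_k$ and $f(x_k)=p(u+w_k)$. These values tend to $p(u)$. By (3.2) we may assume $x_k\to x$, and then $x\in S$. Because $D_x(x_k-x)=D_{u,y}p(w_k)$, projectability of $f$ with respect to $BA$ gives
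$$c\ge\big((BA)q_x\big)(\omega)\ge(B\bar q)(\omega).\tag{3.3}$$
For $B=I$ this proves epi-convergence to $\bar q$. Applied to a sequence with $c=\bar q(\omega)$, it also shows that the infimum over $S$ is attained. For general $B$, (3.3) is the projectability of $p$. $\square$

The qualification in (1.3) holds whenever the solution set is nonempty and bounded for some $u$ with $p(u)$ finite. For if it failed, separation would give $d\ne0$ in $\ker A$ with $\langle d,\cdot\rangle\le0$ on $\operatorname{dom}f^*$, and $f$ would be nonincreasing in the direction $d$.

**Theorem 3.2** (substitution rule). *Let $f(x)=g(Ax+a)$ with the qualification in* (1.2). *Let $v\in\partial f(x)$ and $Y=\{y\in\partial g(Ax+a)\mid A^*y=v\}$. If $g$ is compliant at $(Ax+a,y)$ for every $y\in Y$, then $f$ is compliant at $(x,v)$, and*
$$f''_{x,v}(\xi)=\max_{y\in Y}g''_{Ax+a,\,y}(A\xi).\tag{3.4}$$

**Proof.** We may take $a=0$. Put $D_y=D_{Ax,y}g$ and $q_y=\frac12g''_{Ax,y}$. We have $f^*=A^*g^*$, and $Y$ is the solution set of this minimization at $v$. Theorem 3.1 shows that $f^*$ is projectable at $(v,x)$, with $\frac12(f^*)''_{v,x}=\min_{y\in Y}A^*q_y^*$. By (2.1), $f$ is twice epi-differentiable at $(x,v)$, and
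$$q(\xi)=\sup_{y\in Y}\varphi(\xi,y),\qquad\text{where }\varphi(\xi,y)=q_y(A\xi).$$
The subspace $M$ of the preceding proof is now orthogonal to $\operatorname{dom}g$, so translating $y$ by $M$ does not change $D_y$. In view of (3.2), we may replace $Y$ by the compact convex set $Y\cap M^\perp$.

To see that the supremum is attained, we check that $\varphi(\xi,\cdot)$ is upper semicontinuous on $Y$. Let $c>\varphi(\xi,y)$. Condition (a) for $g^*$ gives $\delta>0$ such that
$$t\langle A\xi,w\rangle-D_y^*(w)\le ct^2\quad\text{when }0<t<\delta,\ |w|<\delta.$$
Take $y'\in Y$ with $|y'-y|<\delta$, and put $w=y'-y+t\zeta$. Then $D_y^*(w)=D_{y'}^*(t\zeta)$ and $\langle A\xi,y'-y\rangle=0$. Passing to the epi-limit, we get $\langle A\xi,\zeta\rangle-q_{y'}^*(\zeta)\le c$ for all $\zeta$. This says that $\varphi(\xi,y')\le c$, and (3.4) follows.

It remains to prove that $f$ is projectable. Let $z_k\to0$, $t_k\searrow0$ and $Bz_k/t_k\to\omega$. The affine set $\Xi=B^{-1}(\omega)$ is nonempty; fix $\xi_0$ in it. Let $P$ be the orthogonal projection whose kernel is $A(\ker B)$. Then $PAz_k/t_k\to PA\xi_0$, and $P^{-1}(PA\xi_0)=A\Xi$. Since $D(z_k)=D_y(Az_k)$ for every $y\in Y$, projectability of $g$ yields
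$$\liminf_kD(z_k)/t_k^2\ge\sup_{y\in Y}\inf_{\xi\in\Xi}\varphi(\xi,y).\tag{3.5}$$

We must exchange the two extrema, although $\varphi$ may take the value $\infty$. The function $\varphi$ is nonnegative and convex in $\xi$. It is concave in $y$, because $D_y$ depends affinely on $y$ and lower limits are superadditive. Hence for $y_1\in\operatorname{ri}Y$ and $y\in Y$ there is $\lambda>0$ with $\varphi(\cdot,y_1)\ge\lambda\varphi(\cdot,y)$. The functions $\varphi(\cdot,y)$ with $y\in\operatorname{ri}Y$ therefore share one effective domain $\Xi_0$ in $\Xi$. If it is empty, the right side of (3.5) is $\infty$ and we are done.

Otherwise fix $y_0\in\operatorname{ri}Y$ and $0<s<1$, and let $Y_s=(1-s)Y+sy_0\subset\operatorname{ri}Y$. On $\Xi_0\times Y_s$ the function $\varphi$ is finite and is continuous in $y$. The minimax theorem gives
$$\sup_Y\inf_\Xi\varphi\ \ge\ \sup_{Y_s}\inf_{\Xi_0}\varphi\ =\ \inf_{\Xi_0}\sup_{Y_s}\varphi\ \ge\ (1-s)\inf_\Xi\sup_Y\varphi\ =\ (1-s)(Bq)(\omega).$$
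Let $s\searrow0$. $\square$

**Theorem 3.3** (addition rule). *Let $f=f_1+\cdots+f_m$, where the sets $\operatorname{ri}\operatorname{dom}f_i$ have a common point, and let $v\in\partial f(x)$. Suppose each $f_i$ is compliant at $(x,v_i)$ whenever $v=v_1+\cdots+v_m$ with $v_i\in\partial f_i(x)$. Then $f$ is compliant at $(x,v)$, and*
$$f''_{x,v}(\xi)=\max_{\substack{v_1+\cdots+v_m=v\\ v_i\in\partial f_i(x)}}\ \sum_{i=1}^m(f_i)''_{x,v_i}(\xi).\tag{3.6}$$

**Proof.** Apply Proposition 2.7 and Theorem 3.2 to $g=f_1\oplus\cdots\oplus f_m$ and $Ax=(x,\dots,x)$. $\square$

**Corollary 3.4** (closure). *The compliant functions form an admissible class, and this class is closed under conjugation.*

**Proof.** Conjugation preserves compliance by definition. Theorems 3.2 and 3.3 cover (1.2) and (1.1). Under the qualification in (1.3) we have $Af=(f^*\circ A^*)^*$, so that operation is covered too. Example 2.3 supplies the functions of one variable. $\square$

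Already for separable problems this gives a sensitivity theorem with no smoothness or growth hypothesis.

**Corollary 3.5.** *Let $f_1,\dots,f_n$ be twice epi-differentiable functions of one variable, and let $p(u)=\inf\{\sum_if_i(x_i)\mid Ax=u\}$. Suppose that for some $u$ the value is finite and the solution set $S$ is nonempty and bounded. Then $p$ is compliant, and for $y\in\partial p(u)$ and $v=A^*y$,*
$$p''_{u,y}(\omega)=\min_{x\in S}\ \inf_{A\xi=\omega}\ \sum_i(f_i)''_{x_i,v_i}(\xi_i).$$

Compliant functions can also serve as outer functions in nonconvex composites. The formula is that of [1],[4]. It was obtained in [9], under a weaker constraint qualification, for outer functions that are parabolically regular, parabolically epi-differentiable and Lipschitz relative to their domains. The last two properties are not assumed here.

We need Robinson's estimate [19]. Let $G$ be $\mathcal C^1$, let $C$ be closed and convex with $G(\bar z)\in C$, and suppose no nonzero $y$ in the normal cone $N(G(\bar z)\,|\,C)$ has $\nabla G(\bar z)^*y=0$. Then $\operatorname{dist}(z,G^{-1}(C))\le\kappa\operatorname{dist}(G(z),C)$ for some $\kappa$ and all $z$ near $\bar z$.

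**Theorem 3.6** (chain rule). *Let $f=g\circ F$, not necessarily convex, where $g$ is compliant and $F$ is $\mathcal C^2$. Assume that*
$$N(F(x)\,|\operatorname{dom}g)\cap\ker\nabla F(x)^*=\{0\}.\tag{3.7}$$
*Let $v\in\partial f(x)=\nabla F(x)^*\partial g(F(x))$ and $Y=\{y\in\partial g(F(x))\mid\nabla F(x)^*y=v\}$. Then $f$ is twice epi-differentiable at $(x,v)$, and*
$$f''_{x,v}(\xi)=\max_{y\in Y}\Big\{g''_{F(x),y}(\nabla F(x)\xi)+\big\langle\xi,\nabla^2\langle y,F\rangle(x)\xi\big\rangle\Big\}.\tag{3.8}$$

**Proof.** The first-order facts are in [4, Section 2]. Normalize to $x=0$, $F(0)=0$ and $g(0)=0$, so that $g^*\ge0$. Put $A=\nabla F(0)$. Fix $\xi$, write $F(t\xi)=tA\xi+t^2b+o(t^2)$, and let
$$Q=\max_{y\in Y}\{q_y(A\xi)+\langle y,b\rangle\}.$$
The maximum is attained, since $Y$ is compact by (3.7) and the upper semicontinuity argument of Theorem 3.2 applies. The identity
$$f(z)-\langle v,z\rangle=D_y(F(z))+\langle y,F(z)-Az\rangle\qquad(y\in Y)$$
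shows that the lower epi-limit of $t^{-2}D_{0,v}f(t\,\cdot)$ at $\xi$ is at least $Q$.

For the upper limit assume $Q<\infty$. We claim that for every $\rho>0$,
$$\limsup_{t\searrow0}\ \min_{|\xi'-\xi|\le\rho}t^{-2}\big[g(tA\xi'+t^2b)-t\langle v,\xi'\rangle\big]\le Q.\tag{3.9}$$
If not, the minimax theorem gives $c>Q$ and, along a sequence $t\searrow0$, vectors $y_t$ with
$$t\langle A^*y_t-v,\xi\rangle-g^*(y_t)+t^2\langle y_t,b\rangle-\rho t|A^*y_t-v|>ct^2.\tag{3.10}$$
Thus $g^*(y_t)\le O(t)(1+|y_t|)$. Fix $y_0\in Y$. Since $q_{y_0}(A\xi)<\infty$, there are $\omega_t\to A\xi$ with $g(t\omega_t)\le t\langle y_0,\omega_t\rangle+O(t^2)$. Consequently
$$g^*(y_t)\ge t\langle y_t-y_0,\omega_t\rangle-O(t^2)\ge t\langle A^*y_t-v,\xi\rangle-o(t)(1+|y_t|).$$
With (3.10) this gives $|A^*y_t-v|=o(1)(1+|y_t|)$.

If $y_t$ were unbounded, these two estimates would produce a limit of $y_t/|y_t|$ violating (3.7). So a subsequence converges, and the same estimates place its limit $y$ in $Y$. Apply (a) for $g^*$ at $(y,0)$, with $\eta=A\xi$ and $z=y_t-y$. Then (3.10) yields $c\le q_y(A\xi)+\langle y,b\rangle\le Q$. This contradiction proves (3.9).

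By diagonalization there are $\xi_t\to\xi$ and $\alpha_t=t\langle v,\xi_t\rangle+t^2Q+o(t^2)$ such that $(tA\xi_t+t^2b,\alpha_t)\in\operatorname{epi}g$. The point $(F(t\xi_t),\alpha_t)$ is then within $o(t^2)$ of $\operatorname{epi}g$. By (3.7), Robinson's estimate applies to the system $(F(z),\alpha)\in\operatorname{epi}g$. It provides $z_t=t\xi_t+o(t^2)$ with $f(z_t)\le\alpha_t+o(t^2)$, as required. $\square$

## 4. Maximality

We now show that every failure of projectability can be converted into a failure of second-order differentiability in one variable.

Fix an even $\mathcal C^\infty$ convex function $\theta$ that vanishes exactly on $[-1,1]$, with $0\le\theta''\le2$ everywhere and $\theta''(s)=2$ for $|s|\ge2$. Put $\theta_r(s)=r^2\theta(s/r)$. Then $\theta_r$ vanishes on $[-r,r]$, and
$$(|s|-2r)_+^2\le\theta_r(s)\le s^2.\tag{4.1}$$
A series $\phi=\sum_j\varepsilon_j\theta_{r_j}$ with summable positive coefficients defines a $\mathcal C^2$ convex function. It satisfies $\phi(s)=o(s^2)$ at $0$, and its conjugate is finite everywhere. For two such functions $\phi,\psi$ we write $\Phi(z)=\sum_i\phi(z^i)$ and $\Psi(y)=\sum_i\psi(y^i)$, where superscripts denote coordinates.

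**Proposition 4.1.** *Suppose $f$ is twice epi-differentiable but not projectable at $(x,v)$. Then there are $A$, $\omega$ and functions $\phi,\psi$ as above for which*
$$\pi(\tau)=\min_z\big\{D(z)+\Phi(z)+\Psi^*(\tau\omega-Az)\big\},\qquad\tau\in\mathbb R,\tag{4.2}$$
*is not twice epi-differentiable at $(0,0)$.*

**Proof.** After passing to a subsequence in a violation of (2.2), we have $z_k\to0$, $t_k\searrow0$ and numbers $c<c'<(Aq)(\omega)$ with
$$D(z_k)\le ct_k^2,\qquad|t_k\omega-Az_k|\le4^{-k}t_k.$$
Set $\psi=\sum_k2^{-k}\theta_{t_k}$. By (4.1), $\psi^*(w)\le2t_k|w|+2^{k-2}w^2$ for every $k$. Hence
$$\Psi^*(t_k\omega-Az_k)=o(t_k^2).\tag{4.3}$$

The function $\phi$ will admit the points $z_k$ at negligible cost on some scales, and confine $z$ to the region governed by $q$ on others. To prepare for this, let $\varepsilon>0$. By coercivity, the convex function $A(q+\varepsilon|\cdot|^2)$ is closed. It exceeds $c'$ at $\omega$, so there is a vector $y$ with
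$$\inf_\xi\{q(\xi)+\varepsilon|\xi|^2+\langle y,\omega-A\xi\rangle\}>c'.$$
It follows that for all small $s>0$,
$$\inf_\xi\Big\{s^{-2}D(s\xi)+\varepsilon\sum_i\theta_s(\xi^i)+\langle y,\omega-A\xi\rangle\Big\}\ge c'.\tag{4.4}$$
Indeed, points violating (4.4) as $s\searrow0$ would stay bounded by (4.1). Epi-convergence and (4.1) would then make any cluster point contradict the choice of $y$.

Start from $\varepsilon_1=1$. Given $\varepsilon_j$, choose a corresponding $y_j$. Choose $s_j<1/j$, smaller than its predecessors, so that (4.4) holds and $\Psi(s_jy_j)\le s_j^2/j$. Put $r_j=s_j^2$. Select an index $k_j\ge j$ with $|z_{k_j}|\le r_j$, and set
$$\varepsilon_{j+1}=\min\{\varepsilon_j/2,\ t_{k_j}^2\}.$$
Let $\phi=\sum_j\varepsilon_j\theta_{r_j}$.

The first $j$ terms of this series vanish at the coordinates of $z_{k_j}$. Therefore $\Phi(z_{k_j})\le2\varepsilon_{j+1}r_j^2=o(t_{k_j}^2)$, and with (4.3) we get
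$$\pi(t_{k_j})\le(c+o(1))\,t_{k_j}^2.$$
For a lower bound at $\tau=s_j$, use $\phi\ge\varepsilon_j\theta_{r_j}$ and $\Psi^*(w)\ge\langle s_jy_j,w\rangle-\Psi(s_jy_j)$. Substituting $z=s_j\xi$ and invoking (4.4), we get
$$\pi(s_j)\ge(c'-1/j)\,s_j^2.$$

The function $\pi$ is convex and nonnegative with $\pi(0)=0$, so it is nondecreasing on $[0,\infty)$. Suppose $t^{-2}\pi(t\,\cdot)$ had an epi-limit $q_0$. The upper bound would give $q_0(1)\le c$. The lower bound and monotonicity would give $\lambda^2q_0(1)=q_0(\lambda)\ge c'$ for every $\lambda>1$. These are incompatible. $\square$

**Theorem 4.2** (maximality). *The compliant functions form the largest admissible class. In particular, the rules* (3.1), (3.4), (3.6) *and* (3.8) *hold, under their stated qualifications, for functions drawn from any admissible class.*

**Proof.** By Corollary 3.4 we need only show that a member $f$ of an admissible class $\mathcal K$ is compliant at each pair $(x,v)$.

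Through (1.1) and (1.2), $\mathcal K$ contains the affine functions, the remainder $D$, and the finite separable functions $\Phi,\Psi,\Phi^*,\Psi^*$. It is also closed under $\oplus$. Through (1.3), applied to the map $(a,b)\mapsto a+b$, it is closed under infimal convolution with $\Phi^*$ or $\Psi^*$. The qualification holds there because $\Phi$ and $\Psi$ are finite.

If $f$ were not projectable at $(x,v)$, the function in (4.2) could be written as
$$\pi=\big(A(D+\Phi)\,\square\,\Psi^*\big)\circ W,\qquad\text{where }W\tau=\tau\omega.$$
The image under $A$ is qualified because $(D+\Phi)^*$ is finite. The substitution is qualified because the outer function is finite. Thus $\pi\in\mathcal K$, contrary to Proposition 4.1.

If $f^*$ were not projectable at $(v,x)$, form $\pi$ from $D^*$ instead. Its conjugate is
$$\pi^*=W^*\big((D\,\square\,\Phi^*)\circ A^*+\Psi\big).$$
Here $D\,\square\,\Phi^*$ is finite, and the function to which $W^*$ is applied has a finite conjugate. So $\pi^*\in\mathcal K$. Then $\pi$ is twice epi-differentiable at $(0,0)$ by (2.1), which is again a contradiction. $\square$

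The test functions just used are in general no better than $\mathcal C^2$. If the minimization formula is demanded outright, $\mathcal C^\infty$ functions lead to the same class.

**Theorem 4.3.** *Let $\mathcal K$ be a class of twice epi-differentiable convex functions that contains the $\mathcal C^\infty$ convex functions $\mathbb R\to\mathbb R$ and is preserved by conjugation and* (1.1)–(1.3). *If* (3.1) *holds for every qualified minimization in $\mathcal K$, then all members of $\mathcal K$ are compliant.*

**Proof.** It suffices to verify (2.2) for $f\in\mathcal K$. Given the sequences there, take positive $r_k\ge|z_k|$ decreasing to $0$. Choose positive coefficients with $\varepsilon_{k+1}\le\min\{\varepsilon_k/2,\,t_k^2,\,r_{k+1}^{k+1}\}$. Then $\phi=\sum_k\varepsilon_k\theta_{r_k}$ is $\mathcal C^\infty$ and positive away from $0$, and $\Phi(z_k)=o(t_k^2)$ as before.

The function $D+\Phi\in\mathcal K$ has second-order epi-derivative $2q$ at $(0,0)$ and vanishes only at $0$. For $p=A(D+\Phi)$, formula (3.1) therefore gives
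$$(Aq)(\omega)=\tfrac12p''_{0,0}(\omega)\le\liminf_kp(Az_k)/t_k^2\le\liminf_kD(z_k)/t_k^2.\qquad\square$$

## 5. Amenable Convex Functions

We finish by locating the convex functions of [4] relative to the maximal class. Recall that $g$ is *piecewise linear-quadratic* if its domain is a finite union of polyhedra on each of which $g$ is a polynomial of degree at most two. In the next theorem only the composite has to be convex, not the components of $F$.

**Theorem 5.1.** *Let $f$ be convex, and suppose $f=g\circ F$ near $x$. Assume that $g$ is convex and piecewise linear-quadratic, $F$ has Lipschitz second derivatives, and* (3.7) *holds. Then $f$ is compliant at $(x,v)$ for every $v\in\partial f(x)$.*

**Proof.** Translate, and absorb $-\langle v,\cdot\rangle$ as an extra component of $F$ on which $g$ acts linearly. We may thus assume $x=v=0$, $F(0)=0$ and $g(0)=0$, so that $D=f$. Write
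$$F(z)=Az+b(z)+O(|z|^3),$$
with $b$ homogeneous quadratic.

Near $0$ the domain of $g$ coincides with a polyhedral cone $T$, and there $g=\ell+\gamma$. Here $\ell$ is the support function of the polyhedron $\partial g(0)$, with $\operatorname{dom}\ell=T$. The function $\gamma$ is continuous on $T$ and is a quadratic form on each of finitely many polyhedral cones $T_j$ covering $T$. In particular,
$$|\gamma(w)-\gamma(w')|\le C(|w|+|w'|)\,|w-w'|\quad\text{on }T,$$
and $g$ is Lipschitz on its domain near $0$. Let
$$Y=\{y\in\partial g(0)\mid A^*y=0\},\qquad K=\{\xi\mid\ell(A\xi)\le0\}.$$
Then $Y$ is a nonempty polytope and $K$ is a polyhedral cone. By [1, Theorem 4.5], or [4, (2.6)–(2.8)], $q$ exists, has domain $K$, and satisfies
$$q(\xi)=\gamma(A\xi)+\max_{y\in Y}\langle y,b(\xi)\rangle\quad\text{on }K.\tag{5.1}$$

*Step 1: $q$ and $q^*$ have closed images.* Let $E$ be the span of $K$. The cones $K_j=K\cap A^{-1}(T_j)$ that have interior in $E$ already cover $K$. On such a cone, $q$ is the maximum of finitely many distinct quadratic forms on $E$. Two distinct forms agree only on a nowhere dense set. We may therefore retain just those that coincide with $q$ on some nonempty open subset of $E$. These are positive semidefinite, since $q$ is convex. Hence
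$$q(\xi)=\|L_j\xi\|_j^2\quad\text{on }K_j,$$
for a linear map $L_j$ and a norm $\|\cdot\|_j$.

For linear $P$, the cones $\{(P\xi,L_j\xi)\mid\xi\in K_j\}$ are polyhedral and so closed. It follows that $Pq$ is lower semicontinuous, and that its defining infimum is attained when finite. Taking $P=\langle\eta,\cdot\rangle$ and using homogeneity, we see also that the supremum defining $q^*(\eta)$ is attained when finite.

The sublinear function $\sqrt q$ is Lipschitz on each $K_j$, hence on $K$. It therefore agrees on $K$ with a finite sublinear function, which is the support function of a compact convex set $Z$. The inequality $q^*(\eta)\le c$ means that $\langle\eta,\cdot\rangle\le2\sqrt{cq}$ on $K$. Thus
$$\{\eta\mid q^*(\eta)\le c\}=2\sqrt c\,Z+K^\circ,$$
where $K^\circ$ is the polar cone. All linear images of these sets are closed, so $q^*$ has closed images.

*Step 2: an upper estimate.* For each $\xi\in K$ there are points $z_t$ with
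$$z_t=t\xi+O(t^2),\qquad f(z_t)\le t^2q(\xi)+O(t^3).\tag{5.2}$$
Indeed, linear programming duality gives $w$ with $\ell(Aw+b(\xi))=\max_{y\in Y}\langle y,b(\xi)\rangle$. Put $e_t=tA\xi+t^2(Aw+b(\xi))\in T$. Sublinearity of $\ell$ and (5.1) give $g(e_t)\le t^2q(\xi)+O(t^3)$. Moreover $F(t\xi+t^2w)=e_t+O(t^3)$. Robinson's estimate supplies $z_t=t\xi+t^2w+O(t^3)$ with $F(z_t)\in\operatorname{dom}g$, and the Lipschitz property of $g$ yields (5.2). By Lemma 2.6, $f^*$ satisfies (a).

*Step 3: a lower estimate.* Fix $\mu>0$. For small $t$ and any $z$ with $|z|\le\mu t$ and $f(z)\le\mu t^2$, there is $\zeta\in K$ with
$$\zeta=z+O(t^2),\qquad q(\zeta)\le f(z)+O(t^3),\tag{5.3}$$
uniformly in $z$. To see this, note that $F(z)\in T$, $\ell(F(z))\le O(t^2)$ and $F(z)=Az+O(t^2)$. So $z$ violates the finitely many linear inequalities defining $K$ by at most $O(t^2)$. Hoffman's theorem [20] bounds the distance to $K$ by a constant times the largest violation, and this gives $\zeta$. Then $\gamma(F(z))=\gamma(A\zeta)+O(t^3)$, while for $y\in Y$,
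$$\ell(F(z))\ge\langle y,F(z)\rangle=\langle y,b(\zeta)\rangle+O(t^3).$$
Adding and maximizing over $y$ proves (5.3).

*Step 4: $f$ satisfies* (a). Let $q^*(\eta)<\infty$, and let $\xi$ attain the supremum defining it. Consider the convex function
$$h_t(z)=f(z)-t\langle\eta,z\rangle+t^2q^*(\eta).$$
By (5.2), $h_t(z_t)\le Ct^3$ for some $C$. If $|z-z_t|\le t$ and $h_t(z)\le0$, then Step 3 applies with $\mu$ independent of $t$ and $z$. After enlarging $C$, it gives
$$h_t(z)\ge q(\zeta)-\langle t\eta,\zeta\rangle+q^*(t\eta)-Ct^3\ge-Ct^3.$$
Hence $h_t\ge-Ct^3$ on the whole ball $|z-z_t|\le t$. Convexity along rays from $z_t$ extends this to
$$h_t(z)\ge-2Ct^2\max\{t,|z-z_t|\}\quad\text{for all }z.$$
Divide by $t^2$ and let $t\searrow0$, $z\to0$. This is (a), and Proposition 2.5 completes the proof. $\square$

In particular, convex piecewise linear-quadratic functions are compliant. So is the indicator of a Euclidean ball and, by conjugation, the Euclidean norm. For ordinary convex programs the minimization rule takes the following form.

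**Corollary 5.2.** *Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex with locally Lipschitz second derivatives, and let*
$$p(u)=\inf\{f_0(x)\mid f_i(x)+u_i\le0,\ i=1,\dots,m\}.$$
*Suppose the solution set $S$ for $u=0$ is nonempty and bounded. Then $p$ is compliant, so the multiplier mapping $\partial p$ is proto-differentiable. For every $y\in\partial p(0)$,*
$$p''_{0,y}(\omega)=\min_{x\in S}\ \inf_{\xi\in\Xi(x,\omega)}\Big\langle\xi,\Big[\nabla^2f_0(x)+\sum_{i=1}^my_i\nabla^2f_i(x)\Big]\xi\Big\rangle.$$
*Here $\Xi(x,\omega)$ is defined by $\langle\nabla f_i(x),\xi\rangle+\omega_i\le0$ for the constraints active at $x$, with equality when $y_i>0$.*

**Proof.** As a function of $(u,x)$, the objective plus the indicator of the constraints satisfies Theorem 5.1 throughout its domain. Condition (3.7) is automatic because of the variable $u$. Apply Theorem 3.1, Corollary 3.4 and (5.1). $\square$

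The Lipschitz condition in Theorem 5.1 cannot be relaxed to a Hölder condition.

**Example 5.3.** *There is a convex function on $\mathbb R^2$, of class $\mathcal C^{2,\alpha}$ for every $\alpha<1$, that is not compliant. Hence no admissible class contains all fully amenable convex functions.*

Write $z=(u,x)$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $0$ for $|z|\le2$ and to $1$ for $|z|\ge3$. Let $\Gamma$ be smooth, radial and convex, zero on the unit disc, affine in $|z|$ for large $|z|$, and with positive definite Hessian on $2\le|z|\le3$. For large $\lambda$, the functions $H(z)=\chi(z)ux+\lambda\Gamma(z)$ and $G(z)=\lambda\theta(|z|)$ satisfy
$$\nabla^2H\succeq\chi\,\nabla^2(ux),\qquad\nabla^2G\succeq4\chi I.$$
Their second and third derivatives are bounded, and $\lambda\Gamma\le C|z|$, $G\le C|z|^2$ for some $C$. With $\rho_k=2^{-k!}$ and $\varepsilon_k=\rho_k/\rho_{k-1}$, define
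$$f(z)=u^2+\sum_{k\ge2}\rho_k^2\big[\varepsilon_kH(z/\rho_k)+\varepsilon_k^2G(z/\rho_k)\big].$$
Since $\sum_k\varepsilon_k\rho_k^{-\alpha}<\infty$ for $\alpha<1$, $f$ has the stated smoothness.

For convexity, put $\chi_k=\chi(z/\rho_k)$, $\sigma=\sum\varepsilon_k\chi_k$ and $\kappa=\sum\varepsilon_k^2\chi_k$. The Hessian form of $f$ in the direction $(a,b)$ is at least $2a^2+2\sigma ab+4\kappa b^2$. If $j$ is the first index with $\chi_j>0$, then $\chi_{j+1}=1$. Thus $\sigma^2\le(\varepsilon_j\chi_j+2\varepsilon_{j+1})^2\le8\kappa$, and the form is nonnegative.

At the origin, $q(u,x)=u^2$. Take $N>8C$, $t_k=N\rho_k$ and $z_k=(t_k,-\rho_{k-1}/2)$. For large $k$ we have $3\rho_k\le|z_k|\le\rho_{k-1}$. The terms of index below $k$ vanish at $z_k$, and the others give
$$f(z_k)\le(N^2-N/2+4C)\,\rho_k^2.$$
So $\limsup f(z_k)/t_k^2<1$, which violates (2.2) for $A(u,x)=u$ and $\omega=1$.

**Remark:** Let $K$ be the cone $\{(x,s)\in\mathbb R^2\times\mathbb R\mid|x|\le s\}$. The functions $|x|-s$ and $0$ are compliant, but their maximum has $q=\delta_K$ at $(0,0)$ and is not. By Theorem 4.2, no admissible class is closed under pointwise maxima. The same cone accounts for the comment on semialgebraic functions in Section 1. If $AK$ is not closed and $f=\delta_K+|\cdot|^4$, the right side of (3.1) at $(0,0)$ is $\delta_{AK}$, which is not lower semicontinuous and so cannot be an epi-derivative.
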